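# An Exact Parameter for the Real Variable Model of Cardinality Minimization in a Strongly Polynomial Number of Steps

Claude

*Autonomous unpublished manuscript*

*Dumitru and Luban proved that the number of positive components of $x$ can be minimized on a bounded polyhedron $Ax=b$, $x\ge 0$ by minimizing $\sum_i x_i/(\alpha_i+x_i)$ with suitable $\alpha_i>0$. Their parameter, like the explicit threshold found later, is defined through the least positive component $\mu_*$ of all the vertices. It is shown here that an exact parameter can be obtained by inspecting only polynomially many vertices, whatever the numerical data.*

*Let $A$ be a real $m\times n$ matrix of rank $m$, let $b\ne0$, and let the polyhedron be nonempty, possibly unbounded, with minimal cardinal $k$. Start from any common value $\alpha>0$ of the parameters. Take a global minimizer, of largest cardinal in case of a tie, and replace $\alpha$ by its least positive component divided by twice the rounded-up minimum value. Within $32\,km(n-m+1)\log_2(2m)$ replacements one reaches an $\alpha$ for which every minimizer has cardinal $k$. No replacement gives a value below $\mu_*/(2k)$.*

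*For $m\ge12$ and $n\ge2m$, this rule needs at least $m^2n/1024$ steps on some problems, so its worst case is determined up to a factor $O(\log m)$. A steeper rule needs at most $30\,m(n-m+1)$ steps. In the same range of dimensions, this is the optimal order among decreasing scalar rules bounded below by a fixed positive nondecreasing function of the current parameter and least component. Each step is a global minimization of the concave model, whose cost is not estimated.*

## 1. THE SCALES OF FUNCTION σ AND OF THE MINORS OF A MATRIX

### 1.1. Large and small components

For $x\in R^n_+$ and a number $\alpha>0$, let

$$\sigma(x,\alpha)=\sum_{i=1}^n \frac{x_i}{\alpha+x_i}.$$

This function is strictly concave and strictly increasing in $x$, and nonincreasing in $\alpha$. We write $|x|^+$ for the cardinal of $x$, that is, the number of its positive components. For $x\neq0$, we write $\mu(x)$ for the least positive component.

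A component is *large* if $x_i>\alpha$, and *small* otherwise. Let $h$ be the number of large components, and put

$$P=\sum_{x_i\le\alpha}\frac{x_i}{\alpha+x_i},\qquad Q=\sum_{x_i>\alpha}\frac{\alpha}{\alpha+x_i}.$$

Then

$$\sigma(x,\alpha)=h+P-Q. \tag{1}$$

For every $i$ we have

$$\frac{x_i}{\alpha+x_i}-\frac{x_i}{2\alpha+x_i}=\frac{\min(x_i,\alpha)}{\alpha+x_i}\cdot\frac{\max(x_i,\alpha)}{2\alpha+x_i},$$

and the last factor is at least $1/3$. Hence

$$\sigma(x,\alpha)-\sigma(x,2\alpha)\ge (P+Q)/3. \tag{2}$$

We call the pair $(x,\alpha)$ *separated* if $P+Q\le1/5$. Its small components are then at most $\alpha/4$ and its large ones at least $4\alpha$. Consequently

$$\sum_{x_i\le\alpha}\frac{x_i}{\alpha}\le\frac54P,\qquad \sum_{x_i>\alpha}\frac{\alpha}{x_i}\le\frac54Q. \tag{3}$$

### 1.2. Rapidly decreasing quotients of minors

Throughout the paper, $1\le m\le n$ and $N=m(n-m+1)$.

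**Lemma 1.2.** *Let $G$ be a real $m\times(n+1)$ matrix of rank $m$, and let $D\ge2$ be an integer. Suppose that each of $\rho_1,\dots,\rho_T$ is the absolute value of a quotient of two nonzero minors of order $m$ of $G$, and that*

$$\rho_1\le 1/2,\qquad \rho_{t+1}\le\rho_t^{\,D}\quad(1\le t<T).$$

*Then $T<15N\log_D(mD)$.*

*Proof.* Left multiplication by a nonsingular matrix preserves the quotients. We may therefore take $G=[I\mid X]$, up to the order of the columns. Let $\xi\in R^N$ list the entries of $X$. Then $\rho_t=p_t(\xi)/q_t(\xi)$, where $p_t,q_t$ are integer polynomials of degree at most $m$. The absolute values of the coefficients of each of them sum to at most $m!$.

Put $B=mD$ and $c=\lceil14\log_DB\rceil$, so that $14\le c\le15\log_DB$. Suppose that $T\ge cN$, and shorten the sequence so that $T=cN$. For $\nu\in\{0,\dots,D-1\}^T$ define

$$H_\nu=\prod_{t=1}^T p_t^{\nu_t}q_t^{D-1-\nu_t}.$$

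The value $H_\nu(\xi)$ is $\rho^\nu=\prod_t\rho_t^{\nu_t}$ times a nonzero number independent of $\nu$.

Order the vectors $\nu$ by the integer $\sum_t\nu_tD^{t-1}$. Passing to the next vector multiplies $\rho^\nu$ by one of the numbers

$$\omega_t=\rho_t/(\rho_1\cdots\rho_{t-1})^{D-1}.$$

Here $\omega_1\le1/2$ and $\omega_{t+1}/\omega_t=\rho_{t+1}/\rho_t^D\le1$. So each $\rho^\nu$ exceeds the sum of all those that follow it. The $2^{D^T}$ polynomials $\sum_{\nu\in E}H_\nu$, where $E$ is any set of vectors $\nu$, thus take distinct values at $\xi$ and are distinct.

These polynomials have degree at most $BT$. Their coefficients are integers of absolute value at most $D^T(m!)^{DT}\le2^{DTm^2}$, so each coefficient has at most $2^{DTm^2+2}\le2^{TB^2}$ possible values. The number of monomials is at most $\binom{BT+N}{N}\le(3(Bc+1))^N$. Therefore

$$D^{cN}\le cNB^2\,(3(Bc+1))^N.$$

Take $N$-th roots, using $N^{1/N}\le3/2$ and $Bc+1\le3Bc/2$. We obtain $D^c\le7c^2B^3$. As $B^3\le D^{3c/14}$, it follows that $2^{11c/14}\le7c^2$, which is false for $c\ge14$. ∎

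*Note.* The model for this lemma is a lemma of Goemans, published by Radzik [11] and restated in [3]: a sequence of positive signed subset sums of $n$ reals, each at most half the preceding one, has length $O(n\log n)$. We use the same pigeonhole idea, applied to products of polynomials as in the classical counting proof of algebraic dependence.

## 2. EXACT PARAMETERS FOR THE CARDINAL MINIMIZATION PROBLEM

**2.1. The Problem and the Main Theorem.** Let $A$ be a real $m\times n$ matrix of rank $m$, let $b\neq0$, and suppose that

$$S=\{x\mid Ax=b,\ x\ge0\}$$

is nonempty. It need not be bounded. Following Dumitru and Luban [5], we consider the problems

$$\text{LCCM}:\quad k=\min_{x\in S}|x|^+,\qquad\qquad P\sigma(\alpha):\quad F(\alpha)=\min_{x\in S}\sigma(x,\alpha).$$

We have $1\le k\le m$. Let $\mu_*$ be the least value of $\mu(v)$ over the vertices $v$ of $S$.

A solution $x$ of $P\sigma(\alpha)$ *passes* if $|x|^+-F(\alpha)<1$, and *fails* otherwise. This is the optimality test of [5, Theorem 2.1.2]. We call $\alpha$ *certified* if every solution of $P\sigma(\alpha)$ passes. The next lemma collects facts essentially contained in [2] and [5].

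**Lemma 2.1.1.** *For every $\alpha>0$, problem $P\sigma(\alpha)$ has solutions, all of them vertices, and $0<F(\alpha)<k$. A solution which passes solves LCCM. A solution $x$ which fails satisfies*

$$\mu(x)\le\alpha F(\alpha). \tag{4}$$

*Proof.* Every point of $S$ is a convex combination of vertices plus a nonnegative vector. Strict monotonicity and strict concavity show that the minimum is attained, and only at vertices. Since $0<\sigma(x,\alpha)<|x|^+$ on $S$, we have $0<F(\alpha)<k$.

If $x$ passes, then $|x|^+<k+1$, so $x$ solves LCCM. If $x$ fails, then

$$F(\alpha)\ge|x|^+\frac{\mu(x)}{\alpha+\mu(x)}\ge(F(\alpha)+1)\frac{\mu(x)}{\alpha+\mu(x)},$$

which gives (4). ∎

A certified $\alpha$ therefore has the property whose existence is asserted in [5, Theorem 2.1.1].

**Theorem 2.1.2.** *Let $\alpha_0>0$ be arbitrary. As long as $\alpha_t$ is not certified, choose any failing solution $x^t$ of $P\sigma(\alpha_t)$ and put*

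$$\alpha_{t+1}=\frac{\mu(x^t)}{2\lceil F(\alpha_t)\rceil}. \tag{5}$$

*Then a certified parameter $\alpha_T$ is reached with*

$$T\le32\,k\,m(n-m+1)\log_2(2m).$$

*Every solution of $P\sigma(\alpha_T)$ solves LCCM, and $\alpha_t\ge\mu_*/(2k)$ for $1\le t\le T$.*

*Proof.* The lower bound on $\alpha_t$ holds because the $x^t$ are vertices and $\lceil F(\alpha_t)\rceil\le k$. It remains to bound any $T$ for which $x^0,\dots,x^{T-1}$ all fail.

Write $F_t=F(\alpha_t)$, and let $P_t,Q_t$ belong to the pair $(x^t,\alpha_t)$. By (4) and (5),

$$\alpha_{t+1}\le\alpha_t/2. \tag{6}$$

*a) Iterations which are not separated.* For $1\le t<T$, relations (6) and (2) give

$$F_{t-1}\le\sigma(x^t,\alpha_{t-1})\le\sigma(x^t,2\alpha_t)\le F_t-(P_t+Q_t)/3.$$

So $F_t$ is nondecreasing, and it grows by more than $1/15$ whenever $(x^t,\alpha_t)$ is not separated. Since $0<F_t<k$, at most $15k$ iterations are not separated, including possibly $t=0$.

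*b) Two separated iterations with the same number of large components.* Let $t<t'$ be separated iterations, each with $h$ large components. We write $x,\alpha,P,Q$ for the quantities at $t$, and use primes for those at $t'$. Put $\mu=\mu(x)$ and $\kappa=\lceil F_t\rceil$.

By (1), $F_t\ge h-1/5$, so $h\le\kappa\le k$. The vector $x$ has a positive small component, since otherwise $|x|^+-F_t=Q\le1/5$ and $x$ would pass. Thus $\mu$ is small, and (3) gives

$$P\ge\frac{4\mu}{5\alpha}. \tag{7}$$

By (5) and (6), $\alpha'\le\mu/(2\kappa)$. By (3), the components of $x'$ not exceeding $\alpha'$ have sum at most $\alpha'/4\le\mu/8$.

We now evaluate the later solution $x'$ at the earlier parameter $\alpha$. Put

$$Q^*=\sum_{x_i'>\alpha'}\frac{\alpha}{\alpha+x_i'},$$

a sum of $h$ terms. The optimality of $x$ gives

$$h+P-Q\le\sigma(x',\alpha)\le h-Q^*+\frac{\mu}{8\alpha}.$$

Using (7) and $\frac45-\frac18\ge\frac23$, we obtain

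$$Q^*+\frac{2\mu}{3\alpha}\le Q\le\frac15. \tag{8}$$

In particular $Q>0$, so $h\ge1$. Let $L$ be the least large component of $x$, and put $\rho=\mu/L$. From (8) and (3),

$$\rho=\frac{\mu}{\alpha}\cdot\frac{\alpha}{L}\le\frac32Q\cdot\frac54Q\le2Q^2\le\frac{2}{25}. \tag{9}$$

Since $Q^*\le1/5$, every $x_i'$ occurring in $Q^*$ is at least $4\alpha$. Using also $Q^*\le Q\le h\alpha/L$ and $h\le\kappa$, we get

$$Q'\le\sum_{x_i'>\alpha'}\frac{\alpha'}{x_i'}\le\frac54\,\frac{\alpha'}{\alpha}\,Q^*\le\frac54\,\frac{h\alpha'}{L}\le\frac58\,\rho. \tag{10}$$

*c) Counting the separated iterations.* Fix $h\in\{0,\dots,k\}$ and list, in order, all separated iterations with $h$ large components. By b), the list has at most one member if $h=0$.

Let $h\ge1$. Inequality (9) holds for every member except possibly the last. If $t<t'$ are consecutive members and $t'$ is not the last, then (9) at $t'$ and (10) give

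$$\rho'\le2(Q')^2\le\frac{25}{32}\rho^2\le\rho^2.$$

Each $\rho$ is a quotient of two positive components of one vertex. By Cramer's rule, it is the absolute value of a quotient of two nonzero minors of order $m$ of $[A\mid b]$. Lemma 1.2 with $D=2$ shows that the list has at most $1+15N\log_2(2m)$ members.

Adding the contributions,

$$T\le15k+1+k\bigl(1+15N\log_2(2m)\bigr)\le32kN\log_2(2m).\qquad∎$$

*Note 1.* Rule (5) is only linear in $\mu(x^t)$. The squaring of $\rho$ comes from the shape of $\sigma$. By (8), a vertex with tiny positive components can be preferred to a later one only if those components are paid for by the deficit $Q$ of its large components.

If one accepts much smaller parameters, the number of steps can be reduced.

**Theorem 2.1.3.** *If (5) is replaced by*

$$\alpha_{t+1}=\frac1m\min\{\mu(x^t),1/2\}^{m+1}, \tag{11}$$

*then a certified parameter $\alpha_T$ is reached with $T\le30\,m(n-m+1)$.*

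*Proof.* Suppose that $x^0,\dots,x^{T-1}$ fail. By (4) and $F<m$,

$$\mu(x^{t+1})\le\min\{\mu(x^t),1/2\}^{m+1}\qquad(0\le t<T-1).$$

By Cramer's rule, Lemma 1.2 applies to $\mu(x^1),\dots,\mu(x^{T-1})$ with $G=[A\mid b]$ and $D=m+1$. As $\log_{m+1}(m(m+1))<2$, it gives $T-1<30N$. ∎

*Note 2.* No finite list of parameter vectors fixed in advance works for all problems, even when $m=2$ and $n=3$. The polyhedron

$$x_1+x_2/C=1,\qquad x_3=\varepsilon x_1,\qquad x\ge0$$

has the vertices $(1,0,\varepsilon)$ and $(0,C,0)$. Given the list, take $C$ large and then $\varepsilon$ small. For each listed vector $(\alpha_1,\alpha_2,\alpha_3)$, the first vertex is then the only minimizer of $\sum_i x_i/(\alpha_i+x_i)$, and it does not solve LCCM. Hence the schedule $\alpha:=p\alpha$ of [5], with a fixed start and a fixed $0<p<1$, admits no bound in terms of the dimensions.

**2.2. An Algorithm for the LCCM Problem.** Start from any $\alpha>0$.

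1. Find a solution $x$ of $P\sigma(\alpha)$.
2. If $|x|^+-\sigma(x,\alpha)<1$, stop: $x$ solves LCCM.
3. Put $\alpha:=\mu(x)/(2\lceil\sigma(x,\alpha)\rceil)$ and return to step 1.

By Theorem 2.1.2, step 1 is executed at most $1+32kN\log_2(2m)$ times, however ties are resolved. If they are resolved in favour of the largest cardinal, the final $\alpha$ is certified.

The algorithm uses neither $k$ nor $\mu_*$. For rational data, every updated parameter has encoding length polynomial in that of $A$ and $b$. We count only the solutions of $P\sigma$; no polynomial algorithm for the NP-hard problem LCCM is claimed.

We now compare this with earlier results. The existence of an exact parameter was proved for other concave functions by Mangasarian [8], by Rinaldi, Schoen and Sciandrone [12], by Fung and Mangasarian [6], and by Peng, Yue and Li [10]. For $\sigma$, the closest result is that of Cui, Li, Wen and Peng [2, Theorem 3], whose analogue for variables of free sign is [7, Theorem 2]. In our notation it reads as follows.

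*Theorem CLWP.* *If $0<\alpha<\mu_*/k$, every solution of $P\sigma(\alpha)$ solves LCCM.*

This formula contains the unknown optimum and a minimum over all vertices. Rule (5) is one half of the same formula, with $\mu_*$ and $k$ replaced by values read from the current solution. Theorem 2.1.2 shows that this replacement reaches an exact parameter in a strongly polynomial number of steps, and never falls below half of the known threshold. Like the theorem of [5], it gives one exact parameter. It does not assert that all smaller ones are exact.

For rational data, Cramer's rule supplies a parameter in advance from the encoding length, but that bound is unavailable for general real data. Decreasing a smoothing parameter geometrically is a standard practice [5], [9]. Reading it from the small components of the current iterate is used in reweighted least squares [4]. The recovery guarantees of [4] and [9] need conditions of null space or restricted isometry type, whereas Theorem 2.1.2 needs none.

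**2.3. Problems Requiring Many Steps.** We show that the powers of $m$ and $n$ in the preceding bounds cannot be lowered.

**Theorem 2.3.** *Let $m\ge12$, $n\ge2m$ and $\alpha_0>0$. Let $g:(0,\infty)\to(0,\infty)$ be nondecreasing, with $g(\tau)\le\tau$. There exist an $m\times n$ matrix $A$ of rank $m$ and a vector $b\ne0$, with $S$ nonempty and bounded, having the following property. Consider any sequence in which $x^t$ solves $P\sigma(\alpha_t)$ and*

$$g\bigl(\min\{\alpha_t,\mu(x^t)\}\bigr)\le\alpha_{t+1}\le\alpha_0. \tag{12}$$

*Then $x^t$ does not solve LCCM for $t<mn/64$. If $g$ is linear, $x^t$ does not solve LCCM for $t<m^2n/1024$.*

*Proof.*

*a) The polytope.* Take integers $r\ge2$ and $s\ge1$, to be fixed in e), and put $R=rs$. Number the pairs $(i,j)$, with $1\le i\le r$ and $1\le j\le s$, by $\ell(i,j)=s(i-1)+j$. Define

$$\varepsilon_0=\min\{\alpha_0,1\},\qquad \gamma_\ell=g(\varepsilon_{\ell-1}),\qquad \varepsilon_\ell=\frac{\gamma_\ell^2}{4r(R+2)^2}\qquad(1\le\ell\le R),$$

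and $\lambda_h=(\varepsilon_R/\varepsilon_0)^{h-1}$ for $1\le h\le r$. Then

$$\varepsilon_\ell<\gamma_\ell\le\varepsilon_{\ell-1}\le1,\qquad \lambda_h\varepsilon_R=\lambda_{h+1}\varepsilon_0.$$

Let $Z$ be the polytope in the variables $\pi,y,p,d\in R^r_+$ and $z\in R^s_+$ given by the $r+3$ equations

$$\sum_h\pi_h=1,\qquad \sum_iy_i=\sum_h\lambda_h\pi_h,\qquad \sum_jz_j=\sum_h\lambda_h\pi_h,$$

$$p_\nu+d_\nu=\sum_j\varepsilon_{\ell(\nu,j)}z_j\qquad(1\le\nu\le r).$$

Every point of $Z$ has a positive entry in each of the $r+3$ groups $\pi$, $y$, $z$, $(p_\nu,d_\nu)$. A vertex has at most $r+3$ positive entries, hence exactly one in each group. Conversely, each such choice determines a unique point of $Z$, which is a vertex.

We label the vertices by $(h,i,j,I)$, where $\pi_h=1$, $y_i=z_j=\lambda_h$ and $I=\{\nu\mid p_\nu>0\}$.

Introduce the following linear forms, nonnegative on $Z$:

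$$f_\nu=d_\nu+\sum_{i\ne\nu}y_i\quad(1\le\nu\le r),\qquad c_\nu=\sum_{h>\nu}\pi_h\quad(1\le\nu<r),$$

$$w=\sum_is(i-1)y_i+\sum_jjz_j,\qquad u=\sum_\nu p_\nu+\varepsilon_R\sum_{h<r}\lambda_h\pi_h.$$

For a large number $M$, let $S$ consist of the vectors

$$x=(M\pi,My,Mz,Mp,Md,Mf,Mc,\;w,\;u,\dots,u),$$

with $r+1$ copies of $u$. This is an affine copy of $Z$. It is described in standard form by $4r+4$ independent equations in $7r+s+1$ variables: those of $Z$, and one defining each added coordinate.

*b) The vertices.* At the vertex $(h,i,j,I)$, put $\chi=0$ if $i\in I$ and $\chi=1$ otherwise. Exactly $r-1+\chi$ of the $f_\nu$ and $h-1$ of the $c_\nu$ are positive. With $K=2r+1$, the number of positive components carrying the factor $M$ is thus $K+h+\chi$. Moreover,

$$w=\lambda_h\,\ell(i,j),\qquad u\le(r+1)\lambda_h\varepsilon_1\le\lambda_h\le w.$$

A vertex with $h=r$ and $I=\varnothing$ has $u=0$ and cardinal $K+r+2$. A vertex with $u>0$ has cardinal at least $K+r+3$. Therefore, for large $M$,

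$$\text{a vertex with }u>0\text{ does not solve LCCM and has }\mu(x)=u. \tag{13}$$

As $M\to\infty$, the value of $\sigma$ at each vertex tends, uniformly for $0<\alpha\le\alpha_0$, to

$$\sigma^\infty=K+h+\chi+\frac{w}{\alpha+w}+(r+1)\frac{u}{\alpha+u}.$$

*c) The solutions of $P\sigma$.* We claim that, for $M$ large enough and all $1\le h<r$, $1\le\ell\le R$,

$$\lambda_h\gamma_\ell\le\alpha\le\alpha_0\ \Longrightarrow\ \text{every solution of }P\sigma(\alpha)\text{ has }u\ge\lambda_h\varepsilon_\ell. \tag{14}$$

Put $a=\alpha/\lambda_h\ge\gamma_\ell$. Let $v$ be the vertex $(h,i,j,\{i\})$ with $\ell(i,j)=\ell$. It has $\chi=0$ and $u\le2\lambda_h\varepsilon_\ell$, so

$$\sigma^\infty(v)\le K+h+\frac{\ell}{a+\ell}+\frac{2(r+1)\varepsilon_\ell}{a}.$$

Let $v'=(h',i',j',I')$ be a vertex with $u<\lambda_h\varepsilon_\ell$. Then $h'\ge h$, because $h'<h$ would give $u\ge\lambda_{h-1}\varepsilon_R=\lambda_h\varepsilon_0$. If $h'=h$ and $i'\in I'$, then $u\ge\lambda_h\varepsilon_{\ell(i',j')}$, which forces $\ell(i',j')\ge\ell+1$. In the remaining cases, $h'+\chi\ge h+1$. So in all cases

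$$\sigma^\infty(v')\ge K+h+\frac{\ell+1}{a+\ell+1}.$$

Subtracting, and using $a\ge\gamma_\ell$ and $\gamma_\ell\le1$, we find

$$a\bigl(\sigma^\infty(v')-\sigma^\infty(v)\bigr)\ge\frac{a}{a+\ell}\cdot\frac{a}{a+\ell+1}-2(r+1)\varepsilon_\ell\ge\frac{\gamma_\ell^2}{(R+2)^2}-2(r+1)\varepsilon_\ell>0.$$

Since $a\le\alpha_0/\lambda_h$, the difference $\sigma^\infty(v')-\sigma^\infty(v)$ has a positive lower bound independent of $\alpha$. There are finitely many choices of $h$, $\ell$ and $v'$. Uniform convergence therefore gives one $M$ for which $v$ is always strictly better than $v'$. This proves (14).

*d) The iterations.* Write $t=(h-1)R+\ell-1$ with $1\le h<r$ and $1\le\ell\le R$, and suppose that $\alpha_t\ge\lambda_h\gamma_\ell$. This holds for $t=0$.

By (13) and (14), $x^t$ does not solve LCCM, and $\mu(x^t)\ge\lambda_h\varepsilon_\ell$. Also $\alpha_t\ge\lambda_h\varepsilon_\ell$. Hence (12) gives

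$$\alpha_{t+1}\ge g(\lambda_h\varepsilon_\ell).$$

If $h=1$ and $\ell<R$, the right side is $\gamma_{\ell+1}$. So the induction covers all $t<R$.

If $g$ is linear, the right side is $\lambda_h\gamma_{\ell+1}$ for $\ell<R$, and it is $g(\lambda_{h+1}\varepsilon_0)=\lambda_{h+1}\gamma_1$ for $\ell=R$. The induction then covers all $t<(r-1)R$.

*e) The dimensions.* Take $r=\lfloor m/4\rfloor-1$. Add $m-(4r+4)\le3$ variables, each fixed at zero by its own equation, and choose $s$ so that there are $n$ variables in all. Then

$$r\ge m/8,\qquad r-1\ge m/16,\qquad s\ge n-7m/4\ge n/8.$$

Thus $R\ge mn/64$ and $(r-1)R\ge m^2n/1024$. ∎

*Note.* Rule (5) satisfies (12) with $g(\tau)=\tau/(2m)$. For $m\ge12$ and $n\ge2m$, its worst-case number of steps therefore lies between $m^2n/1024$ and $32m^2n\log_2(2m)$.

Rule (11) satisfies (12) with $g(\tau)=\min\{\tau,1/2\}^{m+1}/m$; it decreases the parameter by (4). Its worst case lies between $mn/64$ and $30mn$, and no scalar rule satisfying (12), however steep its function $g$, has a smaller order.

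**2.4. Related Models.** Theorems 2.1.2 and 2.1.3 extend to the following situations.

*Unequal parameters.* For fixed $\beta_i>0$, the model with $\alpha_i=\alpha\beta_i$ reduces to ours by the substitution $x_i=\beta_i\tilde x_i$.

*A prescribed set of counted indices.* Suppose that only the components in a set $J$ enter $|x|^+$, $\sigma$ and $\mu$, and that the minimal cardinal is positive. The argument of Lemma 2.1.1 shows that the minimum of $\sigma$ is attained and that every solution agrees on $J$ with a vertex. The two proofs then apply unchanged to the components in $J$. This covers inequality constraints with uncounted slack variables, and the feasibility question for the generalized lattice point problem treated by Cabot [1].

*Variables of free sign.* Write $x=x'-x''$ with $x',x''\ge0$. At a vertex, $x_i'x_i''=0$ for every $i$. The theorems thus hold for the minimization of $\sum_i|x_i|/(\alpha+|x_i|)$ subject to $Ax=b$, with $2n$ in place of $n$.

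We leave open whether the logarithmic factor in Theorem 2.1.2 is necessary.

## REFERENCES

1. Cabot, A. V.: *On the Generalized Lattice Point Problem and Nonlinear Programming.* Operations Research 23 (1975), 565–571.
2. Cui, A., Li, H., Wen, M., Peng, J.: *Recovering Sparse Nonnegative Signals via Non-convex Fraction Function Penalty.* arXiv:1707.06576.
3. Dadush, D., Koh, Z. K., Natura, B., Végh, L. A.: *An Accelerated Newton–Dinkelbach Method and its Application to Two Variables Per Inequality Systems.* arXiv:2004.08634.
4. Daubechies, I., DeVore, R., Fornasier, M., Güntürk, C. S.: *Iteratively Reweighted Least Squares Minimization for Sparse Recovery.* Comm. Pure Appl. Math. 63 (2010), 1–38.
5. Dumitru, V., Luban, F.: *Mathematical Programming Real Variable Models for Integer and Mixed-Integer Problems.* Academy of Economic Studies, paper dated 16 December 1979.
6. Fung, G. M., Mangasarian, O. L.: *Equivalence of Minimal $\ell_0$ and $\ell_p$ Norm Solutions of Linear Equalities, Inequalities and Linear Programs for Sufficiently Small $p$.* J. Optim. Theory Appl. 151 (2011), 1–10.
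7. Li, H., Zhang, Q., Cui, A., Peng, J.: *Minimization of Fraction Function Penalty in Compressed Sensing.* arXiv:1705.06048.
8. Mangasarian, O. L.: *Minimum-Support Solutions of Polyhedral Concave Programs.* Optimization 45 (1999), 149–162.
9. Mohimani, H., Babaie-Zadeh, M., Gorodnitsky, I., Jutten, C.: *Sparse Recovery Using Smoothed $\ell^0$ (SL0): Convergence Analysis.* arXiv:1001.5073.
10. Peng, J., Yue, S., Li, H.: *NP/CLP Equivalence: A Phenomenon Hidden Among Sparsity Models for Information Processing.* arXiv:1501.02018.
11. Radzik, T.: *Fractional Combinatorial Optimization.* In: Handbook of Combinatorial Optimization, vol. 1, Kluwer, 1998.
12. Rinaldi, F., Schoen, F., Sciandrone, M.: *Concave Programming for Minimizing the Zero-Norm over Polyhedral Sets.* Comput. Optim. Appl. 46 (2010), 467–486.

**UN PARAMÈTRE EXACT POUR LA MINIMISATION DU CARDINAL**

Soit $Ax=b$, $x\ge0$ un polyèdre non vide, où $A$ est une matrice réelle $m\times n$ de rang $m$ et $b\neq0$. Une règle d'ajustement linéaire du paramètre du modèle $\sum_i x_i/(\alpha+x_i)$ fournit un point de cardinal minimal après $O(m^2n\log 2m)$ minimisations globales, indépendamment des données numériques.

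**ТОЧНЫЙ ПАРАМЕТР ДЛЯ МИНИМИЗАЦИИ ЧИСЛА НЕНУЛЕВЫХ КОМПОНЕНТ**

Пусть $Ax=b$, $x\ge0$ задаёт непустой полиэдр, где $A$ есть вещественная матрица размера $m\times n$ ранга $m$ и $b\neq0$. Линейное правило пересчёта параметра модели $\sum_i x_i/(\alpha+x_i)$ даёт точку с наименьшим числом положительных компонент за $O(m^2n\log 2m)$ глобальных минимизаций независимо от числовых данных.
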